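\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PoA}{\mathrm{PoA}}

\begin{document}
\begin{frontmatter}

\title{The price of anarchy in the observable Geo/Geo/1 queue with multiple working vacations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper bounds the factor by which the equilibrium social benefit of the observable Geo/Geo/1 queue with multiple working vacations can be improved by choosing the best pair of joining thresholds. The arrival rate is $p$, the vacation and regular service rates are $\mu_\nu\le\mu_b$, and the vacation parameter is $\theta$. We take the worst case over all rewards for which a customer joins an empty system. If $p\le\mu_\nu$, the factor is at most $\max\{2,\,1+1/(2(1-p))\}$ for every $\theta$ and $\mu_b$, and this constant is best possible for every $p$. If $p>\mu_\nu>0$, no bound independent of $\theta$ exists. For fixed rates and $\theta\to0$, the factor grows like $\theta^{-1/2}$ when $p<\mu_b$ and like $\theta^{-1/3}$ when $p=\mu_b$. It grows like $\theta^{-1}$ when $\mu_\nu=0$ and $p<\mu_b$. We obtain the leading constant in all three cases. For fixed $\theta$ and $\mu_\nu>0$, the factor is infinite exactly when $p>\mu_b$.
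\end{abstract}

\begin{keyword}
Geo/Geo/1 queue\sep Multiple working vacations\sep Equilibrium balking strategies\sep Price of anarchy
\end{keyword}

\end{frontmatter}

\section{Introduction}

Customers who decide for themselves whether to join a queue ignore their effect on later arrivals. Naor \cite{Naor} showed that in the observable $M/M/1$ queue their threshold is at least the socially optimal one. The resulting loss is measured by the price of anarchy \cite{KP}, the ratio of the optimal social benefit to the equilibrium one. For Naor's model, Gilboa-Freedman, Hassin and Kerner \cite{GHK} found that this ratio stays within $2$ when the arrival rate is at most the service rate, and is unbounded otherwise. The price of anarchy was later studied for queues with travel costs by Hassin, Nowik and Shaki \cite{HNS}, and for priority queues by Chamberlain and Starobinski \cite{CS}. Hassin and Snitkovsky \cite{HS} gave general conditions for Naor's ordering of the thresholds.

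Working vacations, during which the server slows down without stopping, were introduced by Servi and Finn \cite{SF}. Tian, Ma and Liu \cite{TML} analyzed the discrete-time version. Burnetas and Economou \cite{BE} studied strategic customers in a queue with setup times, and Guo and Hassin \cite{GH} showed that under an $N$-policy customers may join too little as well as too much. Equilibria under working vacations were obtained in continuous time by Zhang, Wang and Liu \cite{ZWL} and by Sun and Li \cite{SL}.

Yang, Hou, Wu and Liu \cite{YHWL} treated the $Geo/Geo/1$ queue with multiple working vacations. In the observable case they derived the social benefit of a pair of thresholds, and they showed numerically that the equilibrium pair differs from the optimal pair. This leaves open how much can be gained by moving from one pair to the other. We know of no earlier bound on this gain for a queue with working vacations.

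In this paper we give sharp bounds, in the worst case over the rewards for which a customer joins an empty system. Let $p$ be the arrival rate, $\mu_\nu\le\mu_b$ the two service rates and $\theta$ the vacation parameter. The results are as follows, where the asymptotic statements hold for fixed rates as $\theta\to0$ and have explicit constants.
\begin{center}
\begin{tabular}{lll}
\hline
Rates & Price of anarchy & \\
\hline
$p\le\mu_\nu$ & at most $\max\{2,1+\frac1{2(1-p)}\}$ & Theorem \ref{th:main}\\
$0<\mu_\nu<p<\mu_b$ & $\sim\text{const}\cdot\theta^{-1/2}$ & Theorem \ref{th:rates}\\
$0<\mu_\nu<p=\mu_b$ & $\sim\text{const}\cdot\theta^{-1/3}$ & Theorem \ref{th:rates}\\
$0<\mu_\nu\le\mu_b<p$ & infinite & Theorem \ref{th:finite}\\
$0=\mu_\nu<p<\mu_b$ & $\sim\text{const}\cdot\theta^{-1}$ & Theorem \ref{th:zero}\\
\hline
\end{tabular}
\end{center}
The first bound holds for every $\theta$ and is approached when $p=\mu_\nu$. Its second term is a discrete-time effect, which appears only for $p>1/2$. In continuous time we obtain the bound $2$, which extends \cite{GHK} from one service rate to two. The main difficulty is that a joining customer can help later customers, by keeping the system from emptying and slowing down. A planner may therefore want to admit customers who would balk.

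The rest of the paper has five sections. Section 2 describes the model, and Section 3 expresses the social benefit through the stationary distribution. Sections 4 and 5 treat the cases $p\le\mu_\nu$ and $p>\mu_\nu$. Section 6 concludes.

\section{Description of the model}

The model is the observable queue of \cite{YHWL}. We write $\bar x=1-x$ and $x^+=\max\{x,0\}$. The state at the start of a slot is $(n,j)$, where $n$ is the number of customers, $j=0$ in a working vacation and $j=1$ in a regular busy period. The parameters satisfy $0<p,\theta<1$ and $0<\mu_\nu\le\mu_b<1$, except that $\mu_\nu=0$ in Theorem \ref{th:zero}. Each slot proceeds as follows.

\noindent(1) A customer arrives with probability $p$, observes $(n,j)$, and joins or balks.

\noindent(2) If $n\ge1$, the customer in service leaves with probability $\mu_\nu$ when $j=0$, and with probability $\mu_b$ when $j=1$.

\noindent(3) If the system is now empty, the next state is $(0,0)$. Otherwise a regular busy period continues, and a vacation turns into a regular busy period with probability $\theta$.

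\noindent(4) These random events are independent, and service is in order of arrival.

A served customer receives $R$ and pays $C$ for each slot at whose start he is present. We take $C=1$ without loss of generality, and put
\[
a=\mu_\nu,\qquad b=\mu_b,\qquad \vartheta=\frac{\theta}{\bar\theta},\qquad
\beta=\frac{a}{a+\vartheta},\qquad
\alpha=\frac{p\bar b}{\bar pb},\qquad \alpha_0=\frac{p\bar a}{\bar pa}.
\]

Suppose that a vacation is in progress just before step (3) and that at least $k$ customers are present. The next service is completed within the vacation with probability $\beta$, and its mean length satisfies $d_1=\theta/b+\bar\theta(1+\bar ad_1)$. Hence the $k$th service has mean length
\[
d_k=\beta^{k-1}d_1+\frac{1-\beta^{k-1}}b=\frac{\beta^k}a+\frac{1-\beta^k}b .
\]
Let $W(n,j)$ and $D(n,j)$ be the mean sojourn time and the mean service time of a customer who joins at $(n,j)$. Then $W(0,0)=D(0,0)=d_1$. For $n\ge1$, conditioning on step (2) gives
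\begin{equation}\label{eq:W}
\begin{aligned}
W(n,0)&=d_1+\dots+d_n+\bar ad_{n+1},& D(n,0)&=D_n:=ad_n+\bar ad_{n+1},\\
W(n,1)&=(n+\bar b)/b,& D(n,1)&=1/b.
\end{aligned}
\end{equation}
Thus $1/a\ge d_1\ge D_1\ge D_2\ge\dots\ge1/b$ and $W(n,1)\le W(n,0)$. Also $W(n+1,j)-W(n,j)=D(n+1,j)$ for $n\ge1$.

\begin{remark}\rm
The formula printed for $E[W(0)]$ in \cite[Section 3]{YHWL} equals $W(n,0)+W(0,0)$: the term for an empty system has been added to the term for a nonempty one. We use \eqref{eq:W}, which agrees with the transition matrix of that paper.
\end{remark}

Put $u(n,j)=R-W(n,j)$ and $u_0=u(0,0)$. Under the thresholds $(M,M_1)$, with $M,M_1\ge1$, customers join at $(n,0)$ if $n<M$ and at $(n,1)$ if $n<M_1$. The social benefit $U(M,M_1)$ is $R$ times the joining rate, minus the mean number in the system. Let $U^*=\sup U(M,M_1)$.

A self-interested customer joins when $u\ge0$. We call $R$ \emph{admissible} if $u_0\ge0$. The equilibrium thresholds are then $N_j=\min\{n\ge1:u(n,j)<0\}$, which is $n_e(j)+1$ in the notation of \cite{YHWL}, and $N_0\le N_1$. Let $U_e=U(N_0,N_1)$. The \emph{price of anarchy} $\PoA$ is the least constant in $[1,\infty]$ such that
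\[
U^*\le\PoA\cdot U_e\qquad\text{for every admissible }R.
\]
The restriction on $R$ is necessary. If $u_0<0$, nobody joins in equilibrium. Yet if $W(1,1)<d_1$ and $R$ is slightly below $d_1$, the thresholds $(1,2)$ have positive benefit.

\section{The stationary distribution and the social benefit}

Fix thresholds $(M,M_1)$. Let $x_n$ and $y_n$ be the stationary probabilities of $(n,0)$ and $(n,1)$, divided by that of $(0,0)$. Put
\[
X=\sum_{n\ge1}x_n,\qquad Y=\sum_{n\ge1}y_n,\qquad
\langle F\rangle=\sum_{n=1}^{M-1}x_nF(n,0)+\sum_{n=1}^{M_1-1}y_nF(n,1).
\]
Little's law, applied to the system and to the server, gives
\begin{equation}\label{eq:BT}
U=\frac BT,\qquad B=u_0+\langle u\rangle,\qquad T=\frac{1+X+Y}p=T_0+\langle D\rangle,
\end{equation}
where $T_0=1/p+d_1$. We also put $s_k=\vartheta\sum_{n\ge k}x_n$ for $k\ge1$, and
\[
\hat x_0=1/\bar a,\qquad \hat x_n=x_n\quad(1\le n<M),\qquad \hat x_M=x_M/\bar p .
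\]

\begin{lemma}\label{lem:dist}
The numbers $x_n$ and $s_k$ do not depend on $M_1$. Each $s_k$ is nondecreasing in $M$, and $p(1-\beta)\le s_1\le p$. Moreover,
\begin{align}
p\bar a\hat x_{k-1}&=a\bar p\hat x_k+s_k, && 1\le k\le M,\label{eq:cut}\\
y_n&=\frac1{b\bar p}\sum_{k=1}^ns_k\alpha^{n-k}, && 1\le n<M_1,\label{eq:y}\\
p\sum_{n=0}^{\ell-1}x_n&\le\sum_{k=1}^{\ell}(ax_k+s_k), && 1\le\ell\le M,\label{eq:cons}
\end{align}
with equality in \eqref{eq:cons} for $\ell=M$. If $M\le M_1$, then $y_{M_1}$ is $\bar p$ times the expression in \eqref{eq:y}.

Let $r<1<\tilde r$ be the roots of $p\bar a/z-a\bar p=\vartheta/(1-z)$, so that $r\tilde r=\alpha_0$. Then, for some $A>0$,
\begin{equation}\label{eq:explicit}
\hat x_n=Ar^n\Big[1+\chi\Big(\frac r{\tilde r}\Big)^{M-n}\Big],\qquad
s_k=\frac{A\vartheta r^k}{1-r}\Big[1-\zeta\Big(\frac r{\tilde r}\Big)^{M-k}\Big]
\end{equation}
for $0\le n\le M$ and $1\le k\le M$, where
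\[
\chi=\frac{(1-r)^{-1}-\bar p}{(\tilde r-1)^{-1}+\bar p}>0,\qquad \zeta=\chi\,\frac{1-r}{\tilde r-1}.
\]
\end{lemma}

\begin{proof}
Balance for the set $\{(n,0):n\ge k\}$ gives \eqref{eq:cut}. It also shows that the flow from vacation states into $\{(n,1):n\ge k\}$ is $s_k$. Balance for the latter set gives $b\bar py_k=p\bar by_{k-1}+s_k$ for $k<M_1$, where $y_0=0$. If $k=M_1\ge M$, the left side is replaced by $by_k$. This proves the claims about $y_n$.

Summing \eqref{eq:cut} over $k\le\ell$ and adding $pa\sum_{n=1}^{\ell-1}x_n$ to both sides gives \eqref{eq:cons}. The case $k=1$ of \eqref{eq:cut} gives $s_1\le p\le ax_1+s_1\le(1+a/\vartheta)s_1$, which is the bound on $s_1$.

After an arrival to an empty system, $s_k/p$ is the probability that the vacation ends before the system empties, with at least $k$ customers present. If we use the same random events for two values of $M$, the two queue lengths remain ordered until the vacation ends or the shorter queue empties. So $s_k$ is nondecreasing in $M$.

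Finally, subtracting consecutive equations in \eqref{eq:cut} gives a second-order recurrence with roots $r$ and $\tilde r$. The boundary condition $s_M=\vartheta\bar p\hat x_M$ then gives \eqref{eq:explicit}.
\end{proof}

For $g\ge0$ define
\begin{align*}
\Lambda_g(k)&=\frac1{b\bar p}\sum_{i\ge0}\alpha^i\Big(u(k+i,1)-\frac gb\Big)^+,\\
V_M(g)&=u_0-gT_0+\sum_{n=1}^{M-1}x_n\big(u(n,0)-gD_n\big)+\sum_{k=1}^Ms_k\Lambda_g(k).
\end{align*}
By \eqref{eq:BT} and \eqref{eq:y}, $V_M(g)$ is the maximum of $B-gT$ over $M_1$. It is attained at $M_1(g)=\min\{n\ge1:u(n,1)<g/b\}$. The function $V_M$ is continuous and strictly decreasing to $-\infty$. Hence, if $U(M,M_1)>0$, then $V_M$ has a root $g\ge U(M,M_1)$, and $g=U(M,M_1(g))$.

The next lemma limits what a planner can gain by admitting more customers during vacations.

\begin{lemma}\label{lem:over}
Suppose that $g>0$, $V_M(g)=0$ and $1\le N<M$. Then $V_N(g)\ge-gx_N/p$, where $x_N$ is computed for the vacation threshold $N$.
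\end{lemma}

\begin{proof}
We use the standard comparison of policies through the Poisson equation \cite[Chapter 8]{Put}. Consider the thresholds $(M,M_1(g))$, with reward $aR-n$ per slot at $(n,0)$ and $bR-n$ at $(n,1)$ for $n\ge1$, and zero at $(0,0)$. The mean reward is $g$. Let $h$ solve the Poisson equation with $h(0,0)=0$, and set $h(0,1)=0$. Put
\begin{gather*}
\tilde h(n)=\bar\theta h(n,0)+\theta h(n,1),\qquad \phi_n=\tilde h(n)-\tilde h(n-1),\\
\eta_n=h(n,1)-h(n-1,1),\qquad \Delta_n=a\phi_n+\bar a\phi_{n+1}.
\end{gather*}
The equations at the states $(n,1)$ give $\eta_n=R-(n+g)/b+p\Lambda_g(n)$, which decreases in $n$. The equation at $(0,0)$ gives $\phi_1=g/p\le R$. The equation at $(n,0)$, for $1\le n\le M$, is
\[
\vartheta\big(\tilde h(n)-h(n,1)\big)=aR-n-g-a\phi_n+p\Delta_n\mathbf 1_{\{n<M\}}.
\]
Write $e_n=1+\vartheta(\phi_n-\eta_n)$. Taking differences, we get
\begin{align*}
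e_1&=a(R-\phi_1)+p\bar a(\phi_2-\phi_1),\\
e_n&=a\bar p(\phi_{n-1}-\phi_n)+p\bar a(\phi_{n+1}-\phi_n),\qquad 1<n<M,\\
e_M&=a(\phi_{M-1}-\phi_M)-p\Delta_{M-1}.
\end{align*}

We claim that $\Delta_n\le g/p$ for $1\le n<M$. This is clear if $\phi$ is nonincreasing. Otherwise let $k$ be the first index with $\phi_{k+1}>\phi_k$. Then $e_k>0$, and $e_{k+1}>e_k$ because $\eta$ decreases. If $k+1<M$, the equation for $e_{k+1}$ forces $\phi_{k+2}>\phi_{k+1}$. By induction, $\phi$ increases from $k$ to $M$ and $e_M>0$. The last equation gives $\Delta_{M-1}<0$. So $\Delta_n<0$ for $n\ge k$, while $\Delta_n\le\phi_1$ for $n<k$. The claim follows.

On the states they visit, the thresholds $(N,M_1(g))$ act differently from $(M,M_1(g))$ only at $(N,0)$. There they lower the expected next value of $h$ by $p\Delta_N$. Averaging the Poisson equation over their stationary distribution gives $V_N(g)=-x_N\Delta_N\ge-gx_N/p$.
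\end{proof}

\section{The queue with $p\le\mu_\nu$}

Throughout this section $p\le a\le b$, so $\alpha\le\alpha_0\le1$. For $n\ge1$ put
\[
v(n,j)=\frac{u(n,j)}{D(n,j)},\qquad \kappa=v(1,0).
\]

\begin{lemma}\label{lem:upper}
Every pair of thresholds satisfies $U\le aD_1(\kappa^++1)\le\kappa^++1$. Moreover, $\hat x_0r^n\le x_n\le2\hat x_0r^n$ for $1\le n<M$.
\end{lemma}

\begin{proof}
Let $c=D_1(\kappa^++1)$. Then $c\ge u(1,0)+D_1\ge u_0$. For $n\ge1$ we therefore have
\[
u(n,0)^+\le c-\frac1b,\qquad u(n,1)^+\le c+d_1-\frac1b=c+\frac{\beta(b-a)}{ab}.
\]
The departure rate is at most $p$, so $aX+bY\le p(1+X+Y)$, and hence $(b-a)Y\le p$. The bound $s_1\ge p(1-\beta)$ gives $X\ge p\beta/a$. Together these give $\beta(b-a)Y/(ab)\le X/b$. Thus $B\le c(1+X+Y)$, and $U\le pc\le ac$.

Since $r\tilde r\le1$, we have $(\tilde r-1)^{-1}\ge r/(1-r)$, and so $\chi\le1/r$. The first bracket in \eqref{eq:explicit} is therefore increasing in $n$ and lies in $[1,2]$ for $n<M$. This proves the second assertion.
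\end{proof}

In the critical $M/M/1$ queue, the factor $2$ arises because joining customers are spread evenly over the positions, so large and small net benefits can be paired. The following function lets us carry this pairing across a change of service rate. For $g>0$ put
\[
q(v)=(v+1)(g-v)^+,\qquad Q(v)=\sum_{i\ge0}q(v^++i),\qquad \tilde q(v)=Q(v)-Q(v+1).
\]

\begin{lemma}\label{lem:Q}
The function $Q$ is nonincreasing on $\mathbb R$. We have $\tilde q(v)=q(v)$ for $v\ge0$, and $0\le\tilde q(v)\le q(v)$ for $-1\le v<0$.
\end{lemma}

\begin{proof}
Let $Q_l(v)=\sum_{i=0}^{l-1}(v+i+1)(g-v-i)$, so that $Q_l'(v)=l(g-l-2v)$. For $v\ge-1$,
\[
\sum_{i\ge0}q(v+i)=\max_{l\ge0}Q_l(v),
\]
and the maximum is attained at $l=\lceil(g-v)^+\rceil$. For $v\ge0$ this $l$ gives $Q_l'(v)\le0$. As $Q$ is continuous and piecewise polynomial, it is nonincreasing.

Now take $l=\lceil g\rceil$. By the symmetry of these quadratics,
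\[
Q(0)=Q_l(0)=Q_l(g-l),\qquad Q(0)=Q_{l+1}(-1)=Q_{l+1}(g-l).
\]
By concavity, $\max\{Q_l(v),Q_{l+1}(v)\}\ge Q(0)$ on $[-1,0]$. Hence $q(v)+Q(v+1)\ge Q(0)=Q(v)$ on that interval. The identity for $v\ge0$ is immediate.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $R$ be admissible, let $0<g\le\kappa^++1$, and put $F=gD-2(gD-u)^+$. The following hold under the equilibrium thresholds.

\noindent{\rm(i)} $\langle F\rangle\ge-gD_1/\bar p$. If $\kappa\ge g$, then $\langle F\rangle\ge0$.

\noindent{\rm(ii)} With $f=p^{-1}\sum_ks_k$,
\[
\sum_{n=1}^{N_1-1}y_nF(n,1)\ge-g\sum_{n=1}^{N_0-1}x_nD_n-\frac{gf}{b\bar p}.
\]
\end{lemma}

\begin{proof}
For $1\le n\le N_j$ put $\psi_j(n)=D(n,j)\,\tilde q(v(n,j))$, with the one exception $\psi_0(1)=D_1Q(\kappa)$. These numbers are nonnegative. We first show that
\begin{equation}\label{eq:step}
F(n,j)\ge\psi_j(n+1)-\psi_j(n),\qquad 1\le n<N_j .
\end{equation}
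Write $u,D,v$ for the values at $(n,j)$, and $D',v'$ for those at $(n+1,j)$. Then $v\ge0$, $D'\le D$ and $v'=u/D'-1\ge v-1$. Also $F=D\min\{2v-g,g\}$ and $\psi_j(n)\ge Dq(v)$. By Lemma \ref{lem:Q},
\[
\psi_j(n+1)\le D'q(v')=u(g-v')^+\le Dq(v-1).
\]
If $v\le g$, then $q(v-1)-q(v)=2v-g$. If $v>g$ and $v\ge1$, then $q(v-1)\le g$, because $v(g+1-v)-g=(v-1)(g-v)$. If $g<v<1$, then $\psi_j(n+1)\le DQ(0)=Dg$. In each case \eqref{eq:step} follows.

By \eqref{eq:cut} and \eqref{eq:y},
\begin{equation}\label{eq:diff}
\hat x_1=\frac{p-s_1}{a\bar p},\qquad \hat x_{k-1}-\hat x_k\ge\frac{s_k}{a\bar p},\qquad y_k-y_{k-1}\le\frac{s_k}{b\bar p},
\end{equation}
where the second relation is for $k\le N_0$ and the third for $k<N_1$. Summation by parts in \eqref{eq:step} now gives
\begin{align}
\sum_{n=1}^{N_0-1}x_nF(n,0)&\ge\frac1{a\bar p}\Big(\sum_{k=1}^{N_0}s_k\psi_0(k)-p\psi_0(1)\Big),\label{eq:ph0}\\
\sum_{n=1}^{N_1-1}y_nF(n,1)&\ge-\frac1{b\bar p}\sum_{k=1}^{N_1-1}s_k\psi_1(k).\label{eq:ph1}
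\end{align}

(i) For $n\le N_0$ we have
\[
b\sum_{k=1}^n\psi_0(k)\ge Q(v(n,0))\ge Q(v(n,1))\ge b\sum_{k=1}^n\psi_1(k).
\]
The first inequality follows by telescoping, since $bD_k\ge1$ and $v(k-1,0)\le v(k,0)+1$. The second holds because either $v(n,0)<0$, where $Q$ is largest, or $v(n,1)\ge v(n,0)$. The third also follows by telescoping.

The sequence $s_k$ is nonincreasing and vanishes for $k>N_0$. Hence $\sum_k s_k\psi_0(k)\ge\sum_k s_k\psi_1(k)$. Adding \eqref{eq:ph0} and \eqref{eq:ph1}, we obtain $\langle F\rangle\ge-D_1Q(\kappa)/\bar p$. Since $g\le\kappa^++1$, we have $Q(\kappa)=q(\kappa^+)$. This is zero if $\kappa^+\ge g$, and otherwise it equals $g+\kappa^+(g-\kappa^+-1)\le g$.

(ii) Let $k<N_1$ and $w=(g-v(k,1))^+$. Then $w\le g$. Also $w\le k$, because $v(1,1)\ge\kappa^+\ge g-1$. Hence
\[
b\psi_1(k)=w(g+1-w)\le g\max\{w,1\}\le gk.
\]
By \eqref{eq:diff}, $\sum_{k>n}s_k\le a\bar px_n$ for $1\le n<N_0$. Therefore
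\[
\sum_kks_k\le pf+a\bar p\sum_{n=1}^{N_0-1}x_n.
\]
Substituting in \eqref{eq:ph1}, and using $p\le a\le b$ and $D_n\ge1/b$, gives the assertion.
\end{proof}

\begin{theorem}\label{th:main}
If $p\le\mu_\nu\le\mu_b$, then for every $\theta$,
\[
\PoA\le K(p):=\max\Big\{2,\ 1+\frac1{2\bar p}\Big\}.
\]
If $p=\mu_\nu$, then $\PoA\to K(p)$ as $\theta\to0$, for every $\mu_b\ge\mu_\nu$.
\end{theorem}

\begin{proof}
Fix an admissible $R$. By Section 3, it suffices to show that $g\le K(p)U_e$ whenever $g>0$ and $V_M(g)=0$ for some $M$. Lemma \ref{lem:upper} gives $g\le\kappa^++1$, so Lemma \ref{lem:pair} applies.

From now on $B,T,x_n,y_n,s_k$ and $\langle\cdot\rangle$ refer to the equilibrium. We shall find $t\ge0$ such that
\begin{equation}\label{eq:goal}
B\ge2gt,\qquad 2B-gT\ge\Big(2-\frac1{\bar p}\Big)gt .
\end{equation}
If $p\le1/2$, this gives $2B\ge gT$. If $p>1/2$, adding $K(p)-2=1/(2\bar p)-1$ times the first inequality to the second gives $K(p)B\ge gT$. So \eqref{eq:goal} proves the bound.

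Put $H=\langle(u-gD)^+\rangle$. The regular busy periods contribute $\sum_ks_k\Lambda_g(k)$ to $H$. Since $2u-gD=2(u-gD)^++F$,
\begin{equation}\label{eq:split}
2B-gT=2u_0+2H-gT_0+\langle F\rangle .
\end{equation}

\emph{Case 1: $M\le N_0$ and $\kappa\ge g$.} By Lemma \ref{lem:upper}, the weights $x_n$ in $V_M(g)$ are at most twice the equilibrium ones. By Lemma \ref{lem:dist}, the weights $s_k$ are at most the equilibrium ones. So $V_M(g)=0$ gives $gT_0\le u_0+2H$. By \eqref{eq:split} and Lemma \ref{lem:pair}(i), $2B-gT\ge u_0\ge0$. Take $t=0$.

\emph{Case 2: $M\le N_0$ and $\kappa<g$.} We claim that $u(n,0)<gD_n$ for $1\le n<M$. If $M=1$ there is nothing to prove. Otherwise $\kappa\ge0$, and Lemma \ref{lem:upper} gives $g<ad_1(g+1)$. Also
\[
D_{n+1}=\beta D_n+\frac{1-\beta}b\ge\Big(\beta+\frac{(1-\beta)a}b\Big)D_n=ad_1D_n .
\]
The increments of $u(n,0)-gD_n$ equal $gD_n-(g+1)D_{n+1}$, so they are negative. The first term is $(\kappa-g)D_1<0$, and the claim follows.

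Now $V_M(g)=0$ and the monotonicity of $s_k$ in $M$ give $gT_0\le u_0+H\le B$. By \eqref{eq:split} and Lemma \ref{lem:pair}(i), $2B-gT\ge gT_0-gD_1/\bar p$. Since $T_0\ge2D_1$, we can take $t=D_1$.

\emph{Case 3: $M>N_0$.} Let $L=\sum_{n<N_1}y_n(g/b-u(n,1))^+$. By Lemma \ref{lem:over},
\begin{equation}\label{eq:c3}
B-gT=V_{N_0}(g)-L\ge-\frac{gx_{N_0}}p-L .
\end{equation}
The equality case of \eqref{eq:cons}, with $p\le a$, gives $ax_{N_0}\le p(1-f)$. Since $f\ge s_1/p\ge1-\beta$, both $d_1$ and $1/p$ are at least $(1-f)/a+f/b$. Hence
\[
T_0-\frac{2x_{N_0}}p\ge\frac{2f}b .
\]
As $L\le g\langle D\rangle$, inequality \eqref{eq:c3} gives $B\ge g(T_0-x_{N_0}/p)\ge2gf/b$. Adding $gT$ to twice \eqref{eq:c3} and applying Lemma \ref{lem:pair}(ii), we get
\[
2B-gT\ge\frac{2gf}b+g\sum_{n=1}^{N_0-1}x_nD_n+\sum_{n=1}^{N_1-1}y_nF(n,1)\ge\Big(2-\frac1{\bar p}\Big)\frac{gf}b .
\]
Take $t=f/b$. This completes the proof of the bound.

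For sharpness, let $p=a$, fix $N\ge2$, and take $R=(N-1+\bar p)/p$. For $n\ge1$, $W(n,0)$ tends to $(n+\bar p)/p$ from below as $\theta\to0$. So $N_0=N$ for small $\theta$. For fixed thresholds, $s_k\to0$ and $\hat x_n\to1/\bar p$. Therefore
\[
U(M,M_1)\longrightarrow U_M:=\frac{N-2+\bar p+\bar p^{-1}\sum_{n=1}^{M-1}(N-1-n)}{2+(M-1)/\bar p}.
\]
For $N=2$ we have $U_1/U_2=1+1/(2\bar p)$. As $N\to\infty$ we have $U_N\sim N/2$ and $U_{\lfloor\sqrt N\rfloor}\sim N$. Hence $\liminf_{\theta\to0}\PoA\ge K(p)$.
\end{proof}

\begin{corollary}
Consider the observable $M/M/1$ queue with exponential multiple working vacations, whose arrival and service rates satisfy $\lambda\le\mu_\nu\le\mu_b$. If a customer who finds the system empty joins in equilibrium, then no pair of thresholds yields more than twice the equilibrium social benefit.
\end{corollary}

\begin{proof}
Increase $R$ by a small $\varepsilon>0$, so that the equilibrium thresholds are unchanged and no customer is indifferent. Use slots of length $\delta$, multiplying all rates and the waiting cost by $\delta$. As $\delta\to0$, the expected waiting costs converge, so the equilibrium thresholds eventually agree with the continuous-time ones. The benefit per unit time of each fixed pair of thresholds also converges. Apply Theorem \ref{th:main} with $\lambda\delta\le1/2$, and let $\delta$ and then $\varepsilon$ tend to zero.
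\end{proof}

\section{The queue with $p>\mu_\nu$}

We begin with an estimate that applies whenever the regular service rate can carry the load.

\begin{lemma}\label{lem:large}
If $p\le b$ and $R\ge12/b$ is admissible, then
\[
\frac{U^*}{U_e}\le12\Big(1+\frac{1+X}Y\Big),
\]
where $X$ and $Y$ refer to the equilibrium.
\end{lemma}

\begin{proof}
Let $n\le N_1$ and $l=\lceil n/2\rceil$, and split the sum in \eqref{eq:y} at $k=l$. Since $\alpha\le1$ and $s_k$ is nonincreasing, each part is at most the sum defining $y_l$. So $y_n\le2y_l$. It follows that the states $(l,1)$ with $l\le\lceil N_1/2\rceil$ carry at least a quarter of $Y$. As $N_1\le bR+1$, at these states $u\ge R/2-2/b\ge R/3$. Hence $B\ge RY/12$. The lemma follows from \eqref{eq:BT} and $U^*\le pR$.
\end{proof}

\begin{theorem}\label{th:finite}
For $0<\mu_\nu\le\mu_b$ and any fixed $\theta$, the price of anarchy is finite if and only if $p\le\mu_b$.
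\end{theorem}

\begin{proof}
By Lemma \ref{lem:dist}, the equilibrium has $X\le p/\vartheta$ and $y_1\ge p(1-\beta)/b$.

Let $p\le b$. Lemma \ref{lem:large} bounds the ratio for $R\ge12/b$. For smaller admissible $R$, the quantity $T$ is bounded. So $U_e$ is at least a positive constant times $\max\{u_0,u(1,1)\}$, while $U^*\le p\max\{u_0,u(1,1)\}$.

Let $p>b$, so that $\alpha>1$. We have $y_n\ge\alpha y_{n-1}$ for $n<N_1$, and $u(N_1-1-i,1)\le(i+1)/b$. Hence
\[
U_e\le\frac{pR(1+X)}{y_{N_1-1}}+\frac pb\sum_{i\ge0}(i+1)\alpha^{-i}.
\]
This is bounded as $R\to\infty$, because $y_{N_1-1}$ grows exponentially. On the other hand, $U^*\ge U(1,1)=u_0/T_0\to\infty$.
\end{proof}

For $a<p\le b$ define
\[
c_0=\frac{a\bar p}{p-a},\qquad
c_2=\frac{pa}2\Big(\frac1{p-a}+\frac{2b-a}{b(b-p)}\Big),\qquad
c_3=\frac{b^3-(b-a)^3}{6b\bar b},
\]
where $c_2$ is used only when $p<b$.

\begin{theorem}\label{th:rates}
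Fix $0<\mu_\nu<p\le\mu_b$. As $\theta\to0$,
\[
\PoA\sim\frac{\mu_\nu}{2\sqrt{c_0c_2}}\;\theta^{-1/2}\quad\text{if }p<\mu_b,\qquad
\PoA\sim\frac{\mu_\nu}3\Big(\frac4{c_0^2c_3}\Big)^{1/3}\theta^{-1/3}\quad\text{if }p=\mu_b .
\]
\end{theorem}

\begin{proof}
Put $m=2$ if $p<b$ and $m=3$ if $p=b$. The two constants in the statement are the values of $\max_{z>0}az/(c_0+c_mz^m)$. Implicit constants below depend only on $p,a,b$ and on the assumed bounds. As $\theta\to0$,
\begin{equation}\label{eq:lim}
1-r\sim\frac\theta{p-a},\qquad\tilde r\to\alpha_0=1+\frac1{c_0},\qquad\chi\sim\frac{(p-a)^2}{p\bar p\,\theta},\qquad\zeta\to\frac ap<1 .
\end{equation}
Take any sequence of admissible rewards with $\theta\to0$. After passing to a subsequence, one of the following three cases holds.

\emph{Case 1: $R$ is bounded.} We show that $U^*=O(U_e)$. The equilibrium thresholds are bounded, and so is the equilibrium value of $T$. If $u_0\ge\bar a/(2b)$, then $U_e$ is bounded away from zero and we are done.

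Otherwise $u(n,0)\le u_0-\bar ad_2<-\bar a/(2b)$ for all $n\ge1$, so $N_0=1$. Let $B_e$ be the equilibrium value of $B$. Any thresholds with $M=1$ have $B\le V_1(0)=B_e$. For $M\ge2$ put $Z=\sum_{n=1}^{M-1}x_n$. Since $ax_M\le px_{M-1}$, we have $s_k\le\vartheta(1+p/a)Z$. Also $\sum_k\Lambda_0(k)$ is bounded. So for small $\theta$, uniformly in $M$,
\[
B\le u_0-\frac{\bar a}{2b}Z+O(\theta)Z\le u_0\le B_e .
\]
Hence $U^*\le B_e/T_0=O(U_e)$.

\emph{Case 2: $\theta R^m\to\infty$.} Divide all equilibrium weights by the constant $A$ of \eqref{eq:explicit}. By \eqref{eq:lim}, the vacation states then have total weight $O(1/\theta)$. Moreover, $s_k$ is bounded away from zero for $k\le n_0=\min\{N_0,\lfloor1/\theta\rfloor\}$. Here $N_0\ge\lfloor aR\rfloor$, because $W(n,0)\le(n+1)/a$.

By \eqref{eq:y}, the regular states have total weight at least a constant times $n_0$ if $p<b$, and at least a constant times $n_0N_1$ if $p=b$. Lemma \ref{lem:large} gives
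\[
\frac{U^*}{U_e}=O\Big(1+\frac1{\theta R^{m-1}}\Big)=o(\theta^{-1/m}).
\]

\emph{Case 3: $R\to\infty$ and $\theta R^m$ is bounded.} We first show that $U^*\sim aR$. For any thresholds, apply \eqref{eq:cons} with $\ell=\min\{M,N_0\}$, and use $s_k\le\vartheta X$ and $u(n,0)<0$ for $n\ge N_0$. This gives
\[
U\le(a+\vartheta N_0)R+p\vartheta\sum_k\Lambda_0(k)=aR+O(\theta R^m).
\]
In the other direction, fix $M$. The departure rate is at least $a$ whenever the system is nonempty, and $\hat x_n\to\alpha_0^n/\bar a$. So $U(M,M)\ge aR(1-\alpha_0^{1-M}-o(1))-M$. As $M$ is arbitrary, $U^*\sim aR$.

We now evaluate $U_e$. For $n\le N_0$ we have $n=O(R)$ and $\theta n^2=O(1)$. Hence, uniformly in such $n$,
\[
W(n,0)=n/a+O(1),\qquad D_n\to1/a,\qquad r^n\to1 .
\]
In particular $N_0=aR+O(1)$. Again divide all weights by $A$. By \eqref{eq:explicit} and \eqref{eq:lim}, the vacation states have total weight asymptotic to $(p-a)/\theta$. The regular states have weight $O(R^{m-1})=o(1/\theta)$. Thus $U_e$ is asymptotic to $p\theta/(p-a)$ times the weighted sum of $u$ over the joining states.

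The empty state contributes $o(1)$ to $U_e$. Put $\omega=u(N_0-1,0)\in[0,1/a)$. The rest of the weighted sum has three parts.

The term containing $\chi$ in \eqref{eq:explicit} gives
\[
(1+o(1))\,\chi\sum_{i\ge0}\alpha_0^{-1-i}\Big(\omega+\frac ia\Big)=(1+o(1))\,\chi c_0\Big(\omega+\frac{c_0}a\Big).
\]
Its contribution to $U_e$ is $c_0+a\omega+o(1)$.

The term $r^n$ gives $(1+o(1))aR^2/2$. Its contribution is $(1+o(1))\,\theta R^2pa/(2(p-a))$, which is $o(1)$ when $m=3$.

The regular states give $\sum_{k\le N_0}s_k\Lambda_0(k)$. The $s_k$ are bounded, and they tend to $p-a$ when $N_0-k\to\infty$. Since $a<b$, uniformly in $k\le N_0$,
\[
\Lambda_0(k)\sim\frac{R-k/b}{b-p}\quad(p<b),\qquad \Lambda_0(k)\sim\frac{(bR-k)^2}{2b^2\bar b}\quad(p=b).
\]
Summing over $k\le N_0$, the contribution is asymptotic to $\theta R^2pa(2b-a)/(2b(b-p))$ if $p<b$, and to $c_3\theta R^3$ if $p=b$.

Adding the three parts, we obtain
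\begin{equation}\label{eq:ratio}
\frac{U^*}{U_e}\sim\frac{aR}{c_0+a\omega+c_m\theta R^m}.
\end{equation}

The three cases together give the required upper bound on $\PoA$. For the lower bound, let $z$ maximize $az/(c_0+c_mz^m)$, and take $R=W(n,0)$ with $n=\lfloor az\theta^{-1/m}\rfloor$. Then $\omega=0$ and $R\sim z\theta^{-1/m}$, so \eqref{eq:ratio} attains the bound.
\end{proof}

Formula \eqref{eq:ratio} explains the exponents. During a long vacation the queue stays near its threshold, where joining is worth almost nothing. Large net benefits are earned only while the queue fills and after the vacation ends. They total about $R^m$ per vacation, up to a constant. For example, $p=0.5$, $\mu_\nu=0.4$ and $\mu_b=0.8$ give $c_0=2$ and $c_2=1.5$, so $\PoA\sim(75\,\theta)^{-1/2}$.

We finally consider a server that does no work during vacations. Then $\beta=0$, $d_1=1/\vartheta+1/b$, and $d_k=1/b$ for $k\ge2$. Relations \eqref{eq:W}, \eqref{eq:BT}, \eqref{eq:cut} and \eqref{eq:y}, the description of $V_M$, and Lemma \ref{lem:large} remain valid with the same proofs.

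\begin{theorem}\label{th:zero}
Let $\mu_\nu=0$ and fix $p<\mu_b$. Let $\tau\in(0,1)$ solve $(1-\tau)e^\tau=p/\mu_b$. Then, as $\theta\to0$,
\[
\PoA\sim\frac{(\mu_b-p)(1-\tau)}\theta .
\]
\end{theorem}

\begin{proof}
Write $R=1/\vartheta+z/b$. Then $u(k-1,0)=(z-k)/b$, so $R$ is admissible exactly when $z\ge1$, and $N_0=\lfloor z\rfloor$. With $r=p/(p+\vartheta)$, equation \eqref{eq:cut} gives $s_k=px_{k-1}=pr^{k-1}$ for $k\le M$, and $X=p/\vartheta$.

If $z\to\infty$ as $\theta\to0$, then $Y\ge\sum_ks_k/b\to\infty$ in equilibrium. Lemma \ref{lem:large} then gives $U^*/U_e=o(1/\theta)$.

Suppose that $z$ is bounded. Uniformly in $k\ge1$ and $g\ge0$,
\[
\Lambda_g(k)=\frac{(R-(k+g)/b)^+}{b-p}+O(1).
\]
In equilibrium $T\sim1/\theta$ and $B\sim\lfloor z\rfloor pR/(b-p)$. Hence $U_e\sim\lfloor z\rfloor p/(b-p)$.

For the optimum we have
\[
V_M(g)=\sum_{k=1}^Mr^{k-1}\Big[\frac{z-k-g}b+p\Lambda_g(k)\Big]-g\Big(\frac1p+\frac1\vartheta\Big).
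\]
The bracket equals $(pR-k-g)/(b-p)+O(1)$ if $k+g\le bR$, and $-(k+g)/b+O(1)$ otherwise. Take $g=(1-t)p/\theta$ with $0<t<1$. Up to an error $O(1/\theta)$, the best $M$ keeps exactly the terms with $k\le pR-g$. A Riemann sum then gives
\[
\theta^2\sup_MV_M(g)\longrightarrow\frac{p^2}{b-p}\int_0^te^{-x}(t-x)\,dx-p(1-t)=\frac{p\,[pe^{-t}-b(1-t)]}{b-p}.
\]
This limit is negative for $t<\tau$ and positive for $t>\tau$. So $\theta U^*\to p(1-\tau)$. The ratio $U^*/U_e$ is therefore asymptotic to $(b-p)(1-\tau)/(\theta\lfloor z\rfloor)$, which is largest when $\lfloor z\rfloor=1$.
\end{proof}

\section{Conclusions}

We have bounded the gain from replacing the equilibrium thresholds by the optimal ones in the observable $Geo/Geo/1$ queue with multiple working vacations, for rewards at which a customer joins an empty system. For $\mu_\nu>0$, the regular service rate decides whether the price of anarchy is finite. The vacation service rate decides whether it is bounded independently of the vacation length. When $p\le\mu_\nu$, the sharp bound in terms of $p$ is $2$ for $p\le1/2$ and $1+1/(2\bar p)$ for larger $p$. When $\mu_\nu<p<\mu_b$, any fixed positive vacation service rate reduces the growth from $\theta^{-1}$ to $\theta^{-1/2}$.

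Two questions remain. The asymptotic formulas are for fixed rates, so they do not describe the transitions in which $\mu_\nu$ or $|p-\mu_\nu|$ tends to zero together with $\theta$. It would also be useful to know whether Theorem \ref{th:main} holds for general vacation times.

\end{document}
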